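# Task-Feature Co-Grouping without Knowing the Groups: A Sharp Oracle Inequality in Polynomial Time under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Co-grouping methods counter negative transfer by giving each group of tasks its own features. We ask whether an efficient learner can predict as well as if it had been told the best co-grouping. We study $T$ linear regression tasks with $d$ features, $n$ examples per task, Gaussian noise, and Gaussian designs with known, well-conditioned covariances. The coefficients are arbitrary. For fixed $\varepsilon$, we give one polynomial-time estimator with the following high-probability guarantee. For *every* feature set $G$ with $\sqrt d\cdot\mathrm{polylog}\le|G|\le(1-\varepsilon)n$, all but polylogarithmically many tasks have excess risk at most $1+\varepsilon$ times an oracle level for $G$, plus an inverse-polynomial fraction of the label variance. The oracle level matches least squares on $G$ when the design is isotropic or $G$ contains the task's support. Groups may overlap, and need not be identifiable. An extension covers $\varepsilon n\le|G|\le(1-\varepsilon)n$ even below $\sqrt d$, with $\widetilde O(\sqrt T)$ exceptions, when $n$ is at least polylogarithmic and $T$ is polynomial in $n$. We prove that logarithmically many exceptions are unavoidable, and give low-degree evidence that both square roots are optimal.

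**Index Terms**—Multi-task Learning, Negative Transfer, Block-Diagonal Structure, Oracle Inequality.

## 1 Introduction

When many prediction tasks have few labels each, Multi-Task Learning (MTL) lets them share information. Sharing with the wrong partners can do harm, which is known as negative transfer. Yang, Xu, Cao and Huang [1] argued that the choice of features matters as much as the choice of partners. Their Task-Feature Collaborative Learning (TFCL) method groups tasks and features together by pushing the coefficient matrix toward a hidden block-diagonal form. The hope behind this and related methods [2] is that each task will predict as well as if its feature group were known.

Two lines of theory bear on this hope. The first assumes that all tasks use one feature set [3]–[6], so there is no grouping to discover. The second recovers hidden groups under a random model for the coefficients [7] or a lower bound on the signal [8]. The following examples fall outside both.

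**Example 1.** Annotators judge images by overlapping sets of visual cues. Each annotator also puts small weights on many other cues, and some resemble nobody else. There is no true partition to recover, although a good choice of groups would improve prediction considerably.

**Example 2.** The coefficient matrix has $k=d^{1/3}$ hidden diagonal blocks, filled in by an adversary. Each task has $n=2d/k$ examples. This suffices for least squares when the blocks are known. A task on its own faces a sparse regression problem for which $n$ is too small by a factor of order $\log k$.

Our goal is to match the prediction risk of the best co-grouping without identifying it. We work with Gaussian noise and Gaussian designs of known covariance, and proceed in three steps.

**Step 1.** We ask for a guarantee against every feature set at once: only a few tasks may do noticeably worse than least squares on that set. This covers all co-groupings, for any number of groups.

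**Step 2.** We construct an estimator with this guarantee. Tasks with similar unexplained feature weights pool their evidence, and a task stops when it has few such partners. The stopped tasks have nearly orthogonal residuals, so no feature set can help many of them.

**Step 3.** We extend the estimator to groups with fewer than $\sqrt d$ features, where comparisons between two tasks are too noisy, and we prove lower bounds.

For fixed accuracy and condition number, our contributions are as follows.

- **(C1)** We prove a polynomial-time oracle inequality with leading constant $1+\varepsilon$ for arbitrary coefficients. It covers every feature set of size between $\sqrt d\cdot\mathrm{polylog}$ and $(1-\varepsilon)n$, with polylogarithmically many exceptional tasks per set (Thm. 1).
- **(C2)** For sets of size between $\varepsilon n$ and $(1-\varepsilon)n$, we remove the $\sqrt d$ requirement. If $n$ is at least polylogarithmic and $T\le n^{O(1)}$, the time stays polynomial and there are $\widetilde O(\sqrt T)$ exceptions (Thm. 2).
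- **(C3)** We show that every estimator must allow order $\log(d/n)$ exceptions. We also show that low-degree polynomials cannot detect a useful group that lies polynomially below both $\sqrt d$ features and $\sqrt T$ tasks (Thm. 3).

## 2 Related Work

**Block-Diagonal Structural Learning.** TFCL [1] penalizes the smallest Laplacian eigenvalues of the task-feature graph. Carmichael [8] proves an oracle property for a folded concave Laplacian penalty, given a good initializer and sufficiently strong blocks. The closest work to ours is by Ramesh, Murthy and Tyagi [7]. They recover $k$ disjoint supports of size $s$ from unlabeled tasks whose nonzero coefficients are independent with a common variance. They use order $(ks/n)^4$ tasks for constant accuracy, up to logarithms, in the regime $n<s$, which we do not treat. Like them, we work with estimates of squared coefficients. These results concern the recovery of a true structure, whereas our guarantee does not require one.

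**Multi-task Learning.** For one common support, the group Lasso removes the logarithmic cost of variable selection, up to constants [3], [4]. With random coefficients and many tasks, $s+1$ noiseless examples per task suffice [5]. Azriel and Rinott [6] select a common subset for prediction. Differing supports are treated in [9]–[11]; for instance, the mixed-integer estimator of [11] has a prediction bound of the single-task order $\sigma^2s\log(d/s)/n$. Other sharp results concern shared coefficient values [12] or a shared subspace [13]. We know of no earlier efficient estimator that attains the oracle constant for unknown groups and arbitrary coefficients.

**Sources of the Techniques.** Pairwise comparison of regression tasks appears in [14], and guarantees relative to every hidden community appear in collaborative filtering [15]. Our selection routine uses the energy argument of weak regularity [16], and the principle that calibration with multiaccuracy yields near-optimal decisions [17]. We also use debiasing [18], the linearization of ratios [19], and the max-information argument for data reuse [20]. Searching over tuples of features follows work on dense subgraphs and semirandom cliques [21], [22]. What we add is a stopping rule that certifies all feature sets at once, and a sketch that lets almost all of a task's examples be refitted repeatedly.

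## 3 Competing with Every Co-Grouping: The General Framework

**Notations.** For $v\in\mathbb R^d$ and $S\subseteq[d]$, let $v(S)=\sum_{i\in S}v_i$. The indicator vector of $S$ is $\mathbf 1_S$, and $\circ$ is the entrywise product. We write $\|Z\|_{L_p}=(\mathbb E|Z|^p)^{1/p}$. Logarithms are natural, and $O(\cdot)$ hides absolute constants. Running time counts operations on real numbers and Gaussian draws.

**The model.** Tasks are independent. Task $t\in[T]$ has $n$ independent examples
$$x\sim\mathcal N(0,\Sigma_t),\qquad y=\langle w_t,x\rangle+\sigma_t\zeta,$$
where $\zeta\sim\mathcal N(0,1)$ is independent of $x$. The covariances are known and satisfy $\kappa^{-1}I\preceq\Sigma_t\preceq I$. The parameters $w_t\in\mathbb R^d$ and $\sigma_t\ge0$ are unknown and arbitrary. The excess risk and risk of $u\in\mathbb R^d$ are
$$\mathcal E_t(u)=(u-w_t)^\top\Sigma_t(u-w_t),\qquad R_t(u)=\sigma_t^2+\mathcal E_t(u).$$

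**The benchmark.** For $|G|<n$, define
$$\beta_t(G)=\sum_{i\notin G}w_{ti}^2,\qquad \mathcal O_t(G)=\frac{n\beta_t(G)+\sigma_t^2|G|}{n-|G|}.$$
Let $\beta'\le\beta_t(G)$ be the smallest excess risk of a vector supported on $G$. By Hotelling's classical formula, the excess risk of least squares on $G$ from $n_0\ge|G|$ examples is distributed as
$$\beta'+(\sigma_t^2+\beta')\,\chi^2_{|G|}\big/\chi^2_{n_0-|G|+1},\tag{1}$$
with independent chi-square variables.

If $\Sigma_t=I$ or $\mathrm{supp}(w_t)\subseteq G$, then $\beta'=\beta_t(G)$, so the mean of (1) at $n_0=n$ is at least $\mathcal O_t(G)$. When the support is known to lie in $G$, least squares is exactly minimax [23].

Fix an accuracy $\varepsilon\in(0,1/2]$ and a precision $\Lambda\ge1$. Put
$$N=d+T+n,\qquad P=\kappa\Lambda\varepsilon^{-1}\log N.$$

**Definition 1.** Estimates $\hat w_1,\dots,\hat w_T$ are *$(s_0,M)$-competitive* if, for every $G\subseteq[d]$ with $s_0\le|G|\le(1-\varepsilon)n$, all but at most $M$ tasks satisfy
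$$\mathcal E_t(\hat w_t)\le(1+\varepsilon)\,\mathcal O_t(G)+e^{-\Lambda}R_t(0).\tag{2}$$

The benchmark is a ratio, but we can compare it with a target risk $\rho$ through the additive cost
$$F_t(S)=\beta_t(S)+\tau|S|,\qquad\tau=\rho/n.$$
Indeed, $B=\sigma_t^2+\mathcal O_t(G)$ satisfies
$$\sigma_t^2+F_t(G)=\rho-(\rho-B)\Big(1-\frac{|G|}n\Big),\qquad \mathcal O_t(G)=\beta_t(G)+\frac{B|G|}n.\tag{3}$$
We will lower $\rho$ geometrically. At each level, we seek sets whose costs compete with $F_t(G)$ for every $G$.

## 4 Estimation

### 4.1 Subroutines

**Select features, given noisy weights.** Let $a_1,\dots,a_T\in[0,1]^d$ be unknown, and let $\theta\in[0,1]$ be a known price. The utility of $S$ for task $t$ is $U_t(S)=a_t(S)-\theta|S|$.

A *look* at task $t$ returns $\hat a_t=a_t+\xi_t$. The errors are independent across tasks and looks. For some $p\ge2$ and $\Gamma\ge1$, they satisfy
$$\mathbb E\xi_t=0,\qquad\|\langle\xi_t,v\rangle\|_{L_p}\le\Gamma\|v\|_2\quad\text{for all }v.\tag{4}$$

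**Algorithm 1: POOL$(s,\eta)$.** Let $\gamma=\eta^2/32$, $m=\lceil30p\Gamma^2/\gamma^2\rceil$ and $\mathcal Z=\{z\in[0,1]^d:\|z\|_1\le s\}$. Start with all tasks active and $z_t=0$. Repeat the following for at most $2\gamma^{-2}+1$ rounds, updating the active tasks simultaneously.

1. Take two fresh looks. Set $\hat r_t=\hat a_t-z_t$ and $\hat r'_t=\hat a'_t-z_t$.
2. Let $S_t$ maximize $z_t(S)-\theta|S|$ over $|S|\le s$. Call an active $t'\ne t$ a *partner* of $t$ if $\langle\hat r_t,\hat r_{t'}\rangle\ge3\gamma s$.
3. Apply the first rule that fits:
   - If $\hat r_t(S_t)\le-3\gamma s$, set $g_t=-\mathbf 1_{S_t}$.
   - If $t$ has at least $m$ partners, let $g_t$ be the mean of $\hat r'_{t'}$ over the first $m$.
   - Otherwise, task $t$ stops.
4. If $t$ has not stopped, replace $z_t$ by the Euclidean projection of $z_t+\frac\gamma2g_t$ onto $\mathcal Z$.

Each task returns its last $S_t$. The maximization and the projection both reduce to sorting.

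**Proposition 1.** *Let $\eta\in(0,1]$. Suppose that $\|a_t\|_1\le s$ for all $t$, and that each task's errors are supported on a fixed set of at most $q$ coordinates, where $q\ge1$. Suppose $s\ge C_1\Gamma^2\eta^{-4}\sqrt q$ for a large absolute constant $C_1$. Except with probability $O(\eta^{-4}N^2e^{-p})$, the following holds. For every $G$ with $|G|\le s$, all but $O(p\Gamma^2\eta^{-10})$ tasks satisfy*
$$U_t(S_t)\ge U_t(G)-\eta s.\tag{5}$$

The routine SELECT$(s,\eta)$ removes the bound on $\|a_t\|_1$ from the input requirements. It takes one look, returns $S_t=\emptyset$ for tasks with $\hat a_t([d])>3s/2$, and runs POOL$(2s,\eta/2)$ on the rest.

**Sketch the coefficients, given a pilot.** We drop the task index. Given a pilot estimate $u$, a target $\rho>0$ and $h$ fresh examples $(X,y)$, put $r=y-Xu$ and $\nu=16\kappa\rho/h$. The *sketch* is
$$b=u+h^{-1}\Sigma^{-1}X^\top r+g.$$
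If $\|r\|_2^2\le8\rho h$, we draw $g\sim\mathcal N(0,\nu I-h^{-2}\|r\|_2^2\Sigma^{-1})$. Otherwise $g=0$.

**Proposition 2.** *Suppose $R(u)\le4\rho$ and $h\ge16p$.*

*(a) We have $\mathbb Eb=w$ and $\|\langle b-w,v\rangle\|_{L_p}\le3p^{3/2}\sqrt\nu\,\|v\|_2$ for all $v$.*

*(b) There is an event $\mathcal A$ of probability at least $1-4e^{-p}$ such that, for every measurable $\Omega$,*
$$\Pr(\mathcal A,\ b\in\Omega)\le e^{9p}\,\mathcal N(w,\nu I)(\Omega).$$

**Remark 1.** The sketch becomes more accurate as $\rho$ decreases, yet the dominating law in (b) does not depend on the pilot. A sketch therefore reveals little about the examples used to fit the pilot. This matters because $|G|$ may be close to $n$, so successive least squares fits cannot use disjoint batches.

**The estimator.** Let $C_0$ be a large absolute constant, and let $D=1$ in this section. Set
$$\alpha=\frac{\varepsilon^2}{200},\quad\lambda=1+\frac\varepsilon{10},\quad K=\Big\lceil\frac{\Lambda+3}{\log\lambda}\Big\rceil,\quad p=C_0D\log N,\quad h=\Big\lfloor\frac{\alpha n}{5K+5}\Big\rfloor,$$
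$$L=108^2p^3\kappa\,\frac nh,\quad\theta=\frac1L,\quad\eta=\frac\alpha L,\quad Q=\lceil C_0D\eta^{-4}\rceil,\quad\Gamma=3Q,\quad h'=\Big\lfloor\frac h{2Q}\Big\rfloor.$$
Each task reserves $(3K+5)h\le\alpha n$ examples for fresh batches. The remaining $n_0\ge(1-\alpha)n$ examples form its *main batch*. The *scales* are the numbers $n,n/2,n/4,\dots$ that are at least $s_0$.

**Algorithm 2.**

1. Let $\rho_{t,0}$ be four times the mean of $y^2$ over $h$ fresh examples. Set $u_t=0$ and make $0$ a candidate. If $\rho_{t,0}=0$, the task returns $0$.
2. For each level $\ell=0,\dots,K$, let task $t$ use $\rho=\rho_{t,\ell}=\lambda^{-\ell}\rho_{t,0}$ and $\tau=\rho/n$.
   - **Test.** If the mean squared residual of $u_t$ on $h$ fresh examples exceeds $2\rho$, the task skips this and all later levels.
   - **Large coefficients.** Form a sketch $b^0$ from $h$ fresh examples. Set $H_t=\{i:|b^0_i|>\frac23\sqrt{L\tau}\}$.
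   - **Looks.** Form $Q$ pairs of sketches $b,b'$, each sketch from $h'$ fresh examples. Each pair gives a look, equal to $b_ib'_i/(L\tau)$ for $i\notin H_t$ and to $\theta$ for $i\in H_t$.
   - **Fit.** For each scale $s$, run SELECT$(s,\eta)$ on these looks and put $\hat S=S_t\cup H_t$. Add least squares on $\hat S$, fitted on the main batch, as a candidate. If $|\hat S|>(1-2\alpha)n$, use $0$ instead.
   - **Update.** Let $u_t$ be the candidate from scale $n$.
3. Return the candidate $\hat w_t$ with the smallest squared error on $h$ fresh examples.

### 4.2 Theoretical Analysis

#### 4.2.1 Oracle Inequality

**Theorem 1 (Sharp Oracle Inequality for Every Feature Set).** *There is an absolute constant $C$ with the following property. In the model of Section 3, Algorithm 2 with $s_0=P^C\sqrt d$ runs in time $N^{O(1)}$. For all $w_1,\dots,w_T$ and $\sigma_1,\dots,\sigma_T$, its output is $(P^C\sqrt d,\ P^C)$-competitive with probability at least $1-1/N$.*

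If $s_0>n$, the claim is empty and the algorithm returns zero.

**Remark 2.**

(a) For fixed $\varepsilon,\kappa$ and $\Lambda=O(\log N)$, the number of exceptions is polylogarithmic. The additive term in (2) is then an inverse-polynomial fraction of $\mathbb Ey^2$.

(b) The exceptional tasks can be protected too. Add any single-task estimate $u$, fitted on the main batch, to the candidates. By Lemma 3 in Appendix D, *every* task then satisfies $\mathcal E_t(\hat w_t)\le(1+\varepsilon)\mathcal E_t(u)+\varepsilon\sigma_t^2s_0/n$.

#### 4.2.2 Task-Feature Grouping Effect

**Corollary 1.** *On the event of Theorem 1, the following hold.*

*(a) **(Every co-grouping.)** Let $k\ge1$, and let $G_1,\dots,G_k$ be any sets, possibly overlapping, with sizes in $[s_0,(1-\varepsilon)n]$. All but $kP^C$ tasks satisfy*
$$\mathcal E_t(\hat w_t)\le(1+\varepsilon)\min_{j\le k}\mathcal O_t(G_j)+e^{-\Lambda}R_t(0).$$

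*(b) **(Exact recovery.)** Suppose $4s_0\le n\le d$, and let $|G|\le(1-\varepsilon)n$. Consider the tasks with $\sigma_t=0$ and $\mathrm{supp}(w_t)\subseteq G$ whose nonzero coefficients satisfy $w_{ti}^2>\kappa e^{-\Lambda}\|w_t\|_2^2$. Almost surely, all but $P^C$ of them have $\hat w_t=w_t$.*

*Proof.* For (a), take the union of the $k$ exceptional sets.

For (b), enlarge $G$ to size $\lfloor(1-\varepsilon)n\rfloor\ge s_0$. Since $\mathcal O_t(G)=0$, inequality (2) gives $\|\hat w_t-w_t\|_2^2\le\kappa e^{-\Lambda}\|w_t\|_2^2$. Hence $\mathrm{supp}(\hat w_t)\supseteq\mathrm{supp}(w_t)$. Unless $w_t=0$, the estimate is therefore a noiseless least squares fit on a superset of the support with at most $n_0$ features. Almost surely, all such fits are exact. ∎

In Example 2, part (a) gives the known-block risk to all but $k\cdot\mathrm{polylog}$ tasks, however the blocks are filled.

### 4.3 Discussion

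The grouping theorem of TFCL [1, Thm. 6] requires, in its own notation, that
$$\xi=\frac{C_0(\sqrt{d+T}+\sqrt2)}{\lambda_{k+1}}<\frac{\sqrt2\,\beta}{32}.$$
There $\beta\le2$, and $C_0$ bounds the Frobenius norm of the coefficient matrix. A Laplacian eigenvalue is at most twice the largest degree, so $\lambda_{k+1}\le2\sqrt{d+T}\,C_0$ and $\xi\ge1/2$. As stated, the hypothesis cannot be met. The benefit of co-grouping thus needed a different argument.

Our estimator differs from TFCL in that each task receives its own feature set. It never solves a partitioning problem, and it does not output a partition. The guarantee concerns prediction, which remains meaningful when the groups are not identifiable.

## 5 Small Feature Groups

### 5.1 Extended Estimation

In POOL, a comparison of two tasks has signal of order $s$ and noise of order $\sqrt q$. When $s<\sqrt d$, we first reduce $q$ by giving each task a short list $A_t$ of features.

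**Algorithm 3: SCREEN$(s,\eta)$.** Let $q_0=\lceil s^{3/2}\rceil$. If $d\le q_0$, return $A_t=[d]$. Otherwise, start with all tasks active and $A_t=\emptyset$. Repeat for at most $4/\eta+1$ rounds.

1. Take $D+1$ fresh looks at each active task and zero their entries on $A_t$. Call the results $\hat c_t^{(1)},\dots,\hat c_t^{(D+1)}$.
2. For each tuple $I=(i_1,\dots,i_l)$ with $1\le l\le D$, compute $\hat\mu(I)=\sum_{t\text{ active}}\prod_{j\le l}\hat c^{(j)}_{t,i_j}$.
3. For each tuple $I$ of length $0,\dots,D-1$, let $V_I$ contain the $q_0$ indices $i$ with the largest $\hat\mu(I,i)$.
4. If $\hat c_t^{(D+1)}(V_I)\ge3\eta s/8$ for some $I$, add the first such $V_I$ to $A_t$. Otherwise, task $t$ stops.

**Proposition 3.** *Let $\eta\in(0,1]$. Suppose $\|a_t\|_1\le s$ for all $t$, $s\ge(32\Gamma/\eta)^4$ and $s^{D/2}\ge T$. Except with probability $O(D\eta^{-1}N^De^{-p})$, the following holds. Every list has $|A_t|\le8s^{3/2}/\eta$. For every $G$ with $|G|\le s$, all but $140\eta^{-1}\sqrt{pT}\,(4\Gamma/\eta)^D$ tasks satisfy $a_t(G\setminus A_t)\le\eta s$.*

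The extended estimator is Algorithm 2 with $D=\max\{1,\lceil2\log T/\log n\rceil\}$ and the single scale $s=n$. Its SELECT routine runs SCREEN$(n,\eta/2)$, and then POOL$(n,\eta/2)$ on fresh looks multiplied entrywise by $\mathbf 1_{A_t}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. In the model of Section 3, suppose $n\ge P^C$. The extended estimator runs in time $N^{O(D)}$. For all coefficients and noise levels, its output is $(\varepsilon n,\ P^{CD}\sqrt T)$-competitive with probability at least $1-1/N$.*

When $T\le n^{O(1)}$, the depth $D$ is bounded.

### 5.2 Lower Bounds

Let $\Sigma_t=I$, $n=4s$, $s\le d$ and $1\le m\le T$. Under the null law $\mathbb P_0$, all tasks have $w_t=0$ and $\sigma_t^2=1$.

Under the planted law $\mathbb P_1$, draw a uniform set $G$ of $s$ features and an independent uniform set $\mathcal B$ of $m$ tasks. Tasks in $\mathcal B$ have $w_t=\mathbf 1_G/\sqrt{2s}$ and $\sigma_t^2=1/2$. The other tasks are null.

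Planted tasks have $\mathcal O_t(G)=1/6$. With $\varepsilon=1/10$ and $\Lambda=5$, inequality (2) gives them excess risk at most $1/5$.

**Theorem 3.**

*(a) Suppose $m\le\frac1{40}\log(d/s)$. For any estimator, with $\mathbb P_1$-probability greater than $1/2$, every task in $\mathcal B$ has excess risk above $1/5$.*

*(b) Suppose $s^2\le dN^{-\delta}$ and $m^2\le TN^{-\delta}$ for some $\delta>0$. Give each task $2n$ examples. Every polynomial $f$ of the data with degree at most $\min\{2n,(\delta\log N)^2/16\}$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\frac{\sqrt{\mathrm{Var}_0f}}{N^{\delta/2}-1}.$$

**Remark 3.** Part (a) shows that the number of exceptions cannot be $o(\log(d/n))$. The case $m=1$ shows that single-task learning cannot achieve (2).

For (b), an estimator with fewer than $m$ exceptions would distinguish the two laws when $n\gg\log N$. Fit it on $n$ examples and evaluate it on the other $n$. Under $\mathbb P_1$ some task has risk at most $0.7$, whereas under $\mathbb P_0$ all risks are at least $1$. Part (b) is therefore evidence, in the usual low-degree sense [24], that the exponents in $\sqrt d$ and $\sqrt T$ are optimal. It is not a hardness proof for all efficient algorithms.

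## 6 Conclusion

Under Gaussian designs with known covariance, an efficient learner can match the risk of every co-grouping whose feature groups have size between about $\sqrt d$ and $(1-\varepsilon)n$. The price is polylogarithmically many exceptional tasks per group, whatever the coefficients are. For smaller groups of size comparable to $n$, and polynomially many tasks, about $\sqrt T$ exceptions suffice.

The exponent $C$ is large and has not been optimized, so we make no claim about practical sample sizes. Unknown covariances, non-Gaussian designs and classification losses remain open.

# Supplementary Materials

## Appendix A: Preliminaries

We use three standard facts.

- **(F1)** For independent centered $Z_j$ and $p\ge2$, we have $\|\sum_jZ_j\|_{L_p}^2\le p\sum_j\|Z_j\|_{L_p}^2$ [25].
- **(F2)** By Markov's inequality, $\Pr(|Z|>e\|Z\|_{L_p})\le e^{-p}$. A standard Gaussian has $L_p$ norm at most $\sqrt p$.
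- **(F3)** Each of the events $\chi^2_j>j+2\sqrt{j\psi}+2\psi$ and $\chi^2_j<j-2\sqrt{j\psi}$ has probability at most $e^{-\psi}$ [26].

## Appendix B: Proofs for the Selection Routines

### B.1 Proof of Proposition 1

Write $r_t=a_t-z_t$. Both vectors lie in $\mathcal Z$, so $\|r_t\|_2^2\le\|r_t\|_1\le2s$.

**Concentration.** Condition on the earlier rounds. Minkowski's inequality gives $\big\|\|\xi_t\|_2\big\|_{L_p}\le\Gamma\sqrt q$. Hence, for $t\ne t'$, (4) gives
$$\|\langle\hat r_t,\hat r_{t'}\rangle-\langle r_t,r_{t'}\rangle\|_{L_p}\le2\Gamma\sqrt{2s}+\Gamma^2\sqrt q.$$
Also $\|\xi_t(S_t)\|_{L_p}\le\Gamma\sqrt s$.

Partners are determined by the first look. By (F1), each coordinate of the mean second-look error over $m$ partners has $L_p$ norm at most $\Gamma\sqrt{p/m}$.

By (F2) and a union bound, the following hold in all rounds with the stated probability:

- each inner product and each $\hat r_t(S_t)$ has error at most $\gamma s$;
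- each partner mean has error at most $\gamma/2$ in every coordinate.

This event does not refer to $G$. The rest of the proof is deterministic.

**Every task stops.** In either kind of update, $g_t=\bar g+v$ with
$$\langle\bar g,r_t\rangle\ge2\gamma s,\qquad\|\bar g\|_2^2\le2s,\qquad\|v\|_\infty\le\gamma/2.$$
Let $z^+$ be the new point and $\Delta=z^+-z_t$. Since $a_t\in\mathcal Z$, the projection satisfies $\langle\Delta,a_t-z^+\rangle\ge\frac\gamma2\langle g_t,a_t-z^+\rangle$. Also $|\langle v,a_t-z^+\rangle|\le\gamma s$. Therefore
$$\begin{aligned}\|r_t\|_2^2-\|a_t-z^+\|_2^2&\ge\|\Delta\|_2^2+\gamma\langle g_t,a_t-z^+\rangle\\&\ge\|\Delta\|_2^2-\gamma\langle\bar g,\Delta\rangle+\gamma^2s\\&\ge\gamma^2s-\tfrac14\gamma^2\|\bar g\|_2^2\ \ge\ \tfrac12\gamma^2s.\end{aligned}$$
Initially $\|r_t\|_2^2\le s$. Each task thus makes at most $2\gamma^{-2}$ updates, and stops in time.

**Few tasks benefit from any one set.** Fix $G$ and a round. Let $\mathcal B$ be the set of tasks that stop in this round with $r_t(G)>\eta s/2$. Each has fewer than $m$ partners, and distinct non-partners satisfy $\langle r_t,r_{t'}\rangle\le4\gamma s$. By Cauchy–Schwarz,
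$$\Big(\frac{|\mathcal B|\eta s}2\Big)^2\le s\Big\|\sum_{t\in\mathcal B}r_t\Big\|_2^2\le s\big(2sm|\mathcal B|+4\gamma s|\mathcal B|^2\big).$$
Since $4\gamma=\eta^2/8$, we get $|\mathcal B|\le16m/\eta^2$. Summing over rounds gives $O(p\Gamma^2\eta^{-10})$ tasks.

Every other task stops with $r_t(S_t)\ge-4\gamma s$ and $r_t(G)\le\eta s/2$. Consequently
$$U_t(S_t)\ge z_t(S_t)-\theta|S_t|-4\gamma s\ge z_t(G)-\theta|G|-4\gamma s\ge U_t(G)-\eta s.\qquad∎$$

### B.2 Proof of Proposition 3

Assume $d>q_0$, since the other case is immediate. In a given round, let $c_t=a_t\circ\mathbf 1_{[d]\setminus A_t}$ and
$$\mu(I)=\sum_{t\text{ active}}\prod_jc_{t,i_j}.$$
For the empty tuple, $\mu\le T$.

**Concentration.** Given the past, the factors in each summand of $\hat\mu(I)$ are independent and have $L_p$ norm at most $2\Gamma$. Thus $\hat\mu(I)$ is unbiased. By (F1) and (F2), with the stated probability, all rounds satisfy
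$$|\hat\mu(I)-\mu(I)|\le E:=2e\sqrt{pT}\,(2\Gamma)^D,$$
and every test in step 4 has error at most $e\Gamma\sqrt{q_0}\le\eta s/8$.

Each addition then raises $a_t(A_t)$ by at least $\eta s/4$. A task makes at most $4/\eta$ additions, which bounds $|A_t|$. When it stops, $c_t(V_I)\le\eta s/2$ for all $I$.

**Moments decay outside the lists.** We have $\sum_i\mu(I,i)\le s\mu(I)$. For $i\notin V_I$, comparison with the average over $V_I$ gives
$$\mu(I,i)\le\frac1{q_0}\sum_{i'\in V_I}\mu(I,i')+2E\le s^{-1/2}\mu(I)+2E.\tag{6}$$

**Few tasks are missed.** Fix $G$. Let $\mathcal B$ be the set of tasks that stop in this round with $c_t(G)>\eta s$, and suppose it is nonempty. Define $\mu_{\mathcal B}$ like $\mu$, summing over $\mathcal B$ only.

For $I$ of length less than $D$, every $t\in\mathcal B$ has $c_t(G\setminus V_I)>\eta s/2$. Hence
$$\sum_{i\in G\setminus V_I}\mu_{\mathcal B}(I,i)\ge\frac{\eta s}2\,\mu_{\mathcal B}(I).$$
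Since $|G|\le s$, some $i\in G\setminus V_I$ has $\mu_{\mathcal B}(I,i)\ge\frac\eta2\mu_{\mathcal B}(I)$.

Start from the empty tuple and extend it $D$ times in this way. By (6), the resulting tuple satisfies
$$|\mathcal B|(\eta/2)^D\le\mu(I)\le Ts^{-D/2}+4E\le5E.$$
Summing over at most $5/\eta$ rounds proves the claim. ∎

## Appendix C: Proof of Proposition 2

Let $\Delta=w-u$ and $R=R(u)$. Each residual $r_j$ is $\mathcal N(0,R)$, and $\mathbb E[x_jr_j]=\Sigma\Delta$.

**Proof of (a).** The last identity gives $\mathbb Eb=w$. By Hölder's inequality, $\langle\Sigma^{-1}x_j,v\rangle r_j$ has $L_p$ norm at most $4p\sqrt{\kappa\rho}\,\|v\|_2$. Centering at most doubles this. By (F1), the centered average has norm at most $2p^{3/2}\sqrt\nu\,\|v\|_2$. The added noise has conditional covariance at most $\nu I$, and contributes at most $\sqrt{p\nu}\,\|v\|_2$.

**Proof of (b).** If $R=0$, then $b\sim\mathcal N(w,\nu I)$. Otherwise, put $\chi=\|r\|_2^2/(hR)$. By (F3), except with probability $2e^{-p}$,
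$$|\chi-1|\le4\sqrt{p/h}\le1.$$
Fix such an $r$. Then $\|r\|_2^2\le8\rho h$, so the noise $g$ is added. Gaussian conditioning gives
$$x_j\mid r_j\sim\mathcal N\big(r_j\Sigma\Delta/R,\ \Sigma-\Sigma\Delta\Delta^\top\Sigma/R\big).$$
It follows that
$$b\mid r\sim\mathcal N\big(w+(\chi-1)\Delta,\ \nu I-\chi\Delta\Delta^\top/h\big).$$

This law differs from $\mathcal N(w,\nu I)$ only along $\Delta$, so we may assume $\Delta\ne0$. Let $Z=\langle b-w,\Delta\rangle/(\sqrt\nu\,\|\Delta\|_2)$. Since $\|\Delta\|_2^2\le4\kappa\rho=\nu h/4$, the conditional mean of $Z$ is at most $2\sqrt p$ in absolute value. Its conditional variance lies in $[1/2,1]$.

Thus $|Z|\le4\sqrt p$ except with probability $2e^{-2p}$. On this range, the ratio of the conditional density of $Z$ to the standard Gaussian density is at most $\sqrt2e^{8p}\le e^{9p}$. Let $\mathcal A$ be the intersection of the events for $\chi$ and $Z$, and integrate over $r$. ∎

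## Appendix D: Proof of the Oracle Inequalities

We prove Theorems 1 and 2 together. The pair $(s_0,M)$ is $(P^C\sqrt d,P^C)$ or $(\varepsilon n,P^{CD}\sqrt T)$, respectively. In both cases we may assume $n\ge s_0\ge P^{C-1}$. Tasks with $R_t(0)=0$ are estimated exactly and are ignored.

Each task forms at most $J=(K+1)(2Q+1)$ sketches. Put $\psi=10pJ$.

Since $P\ge2$ and $D=O(\log N)$, the quantities $1/\alpha$, $K$, $p$, $n/h$, $L$, $1/\eta$, $\Gamma$ and $\psi$ are at most $P^{O(1)}$. The exponent depends on $C_0$ but not on $C$. For large $C$, these quantities are at most $N$, the lower bounds on $s$ in Propositions 1 and 3 hold wherever they are used, and
$$h'\ge64p,\qquad\psi\le\frac{\alpha^2s_0}4,\qquad\frac{4ep^{3/2}}{\sqrt h}\le\alpha\sqrt{\frac{s_0}n}.\tag{7}$$
In particular, for Theorem 2, POOL is used with $q\le16n^{3/2}/\eta$, and its condition reduces to $n\ge O(\Gamma^8\eta^{-18})$.

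Call an event *negligible* if its probability is at most $N^{O(D)}e^{-p}$. For large $C_0$, SELECT needs at most $Q$ looks, and the negligible events below have total probability at most $1/N$. We fix $C_0$ first and then $C$.

**Lemma 1.** *Outside a negligible event, the following hold.*

*(1) We have $2R_t(0)\le\rho_{t,0}\le6R_t(0)$. A task that passes the test at a level has $R_t(u_t)\le4\rho$. A task that reaches a level with $R_t(u_t)\le\lambda\rho$ passes it.*

*(2) For every $G$, there is a set $\mathcal X_G$ of at most $M$ tasks with the following property. At every level and scale, every participating $t\notin\mathcal X_G$ satisfies*
$$F_t(G)\le\tau s\quad\Longrightarrow\quad F_t(\hat S)\le F_t(G)+\alpha\tau s.\tag{8}$$

*Proof.* By (F3) and (7), each mean squared residual in question lies between $1/2$ and $3/2$ times its expectation, outside a negligible event. This gives (1).

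For (2), fix a level and put $\omega=\sqrt{L\tau}/9$. This is the constant in Proposition 2(a) for batch size $h$. By (F2), we may assume $\|b^0-w_t\|_\infty\le3\omega$ for all participants. Then
$$w_{ti}^2>9\omega^2\ge\tau\ \text{ on }H_t,\qquad w_{ti}^2\le L\tau\ \text{ off }H_t.$$
Condition on the main batches and on everything that precedes the looks. Define $a_{ti}=\theta$ on $H_t$, and $a_{ti}=w_{ti}^2/(L\tau)$ elsewhere.

*The looks satisfy (4).* Let $f,f'$ be the errors of two sketches that form a look. Off $H_t$, the error of the look is
$$(w_t\circ f+w_t\circ f'+f\circ f')/(L\tau),$$
and on $H_t$ it is zero. It has mean zero. Proposition 2(a) applies to $f,f'$ with a constant $\omega'$ satisfying $\omega'^2=\omega^2h/h'\le QL\tau$. Conditioning on $f'$ and using Minkowski's inequality gives
$$\|\langle f\circ f',v\rangle\|_{L_p}\le\omega'\big\|\|v\circ f'\|_2\big\|_{L_p}\le\omega'^2\|v\|_2.$$
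So (4) holds with constant $2\sqrt Q+Q\le\Gamma$. Different looks use disjoint batches and are conditionally independent.

*The weights have small total mass.* Since $a_{ti}\le\min\{1,w_{ti}^2/(L\tau)\}$, every set $S$ satisfies
$$\|a_t\|_1\le|S|+\beta_t(S)/(L\tau).$$
Taking $S=G$ shows that $F_t(G)\le\tau s$ implies $\|a_t\|_1\le s$, as well as $|G|\le s$. Taking $S=\mathrm{supp}(u_t)$ shows that every participant has
$$\|a_t\|_1\le(1-2\alpha)n+4\kappa n/L\le n.$$

*SELECT gives (5).* For Theorem 1, the initial filter has error at most $e\Gamma\sqrt d\le s/2$, outside a negligible event. It keeps all tasks with $\|a_t\|_1\le s$, and only tasks with $\|a_t\|_1\le2s$. Proposition 1 applies with $q=d$.

For Theorem 2, apply Proposition 3 and then Proposition 1 to the vectors $a_t\circ\mathbf 1_{A_t}$. Restriction to $A_t$ does not increase any utility. Outside the exceptions of Proposition 3, it lowers that of $G$ by at most $\eta n/2$. So (5) holds for the original utilities.

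Let $\mathcal X_G$ collect the exceptions over all levels and all scales $s\ge|G|$. For large $C$, it has at most $M$ elements.

*From utility to cost.* For every $S$, we have $F_t(S\cup H_t)=F_t(H_t)-L\tau U_t(S)$. Also $F_t(G\cup H_t)\le F_t(G)$, because $w_{ti}^2\ge\tau$ on $H_t$. Since $L\eta=\alpha$, (5) implies (8). ∎

**Lemma 2.** *Outside a negligible event, the following holds at every level and scale. If $\sigma_t^2+F_t(\hat S)\le(1-2\alpha)\rho$, then the resulting candidate $u$ satisfies*
$$\mathcal E_t(u)\le(1+\alpha)F_t(\hat S)+\alpha\tau s.\tag{9}$$

*Proof.* First consider a fixed set $S$ satisfying the hypothesis, so that $|S|\le(1-2\alpha)n$. By (F3) and (7), except with probability $2e^{-\psi}$, the variables in (1) satisfy
$$\chi^2_{|S|}\le(1+\alpha)|S|+3\psi/\alpha\le(1+\alpha)|S|+\alpha s,$$
$$\chi^2_{n_0-|S|+1}\ge(1-2\alpha)n-|S|\ge\frac{\sigma_t^2+\beta_t(S)}\tau.$$
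Substituting into (1) gives (9) for this fixed set.

The set $\hat S$ depends on the main batch through earlier pilots. To handle this, fix $t$. Condition on $\rho_{t,0}$ and on all data and random draws of the other tasks.

Let the *transcript* $\Theta$ consist of the number $j$ of levels in which $t$ participates, together with its sketches. SELECT is deterministic. By induction over levels, every selected set is therefore a function of $\Theta$.

Let $\mathcal A$ be the event that each sketch of $t$ has a pilot of risk at most $4\rho$ and falls in the event of Proposition 2(b). Its complement is negligible.

Let $\pi_j$ be the product of the laws $\mathcal N(w_t,\nu I)$ over the sketches of the first $j$ levels, viewed as a measure on transcripts. Put $\pi=\sum_{j=0}^{K+1}\pi_j$. Each $\nu$ depends only on $\rho_{t,0}$, the level and the batch size. Thus $\pi$ does not depend on the main batch $\mathcal D$, and its total mass is $K+2$.

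Apply Proposition 2(b) conditionally to each sketch, starting from the last. This gives
$$\Pr(\mathcal A,\ \Theta\in\Omega\mid\mathcal D)\le e^{9pJ}\pi(\Omega)\quad\text{for all measurable }\Omega.$$
Fix a level and a scale. By Fubini's theorem and the bound for a fixed set, the probability that $\mathcal A$ holds and the claim fails is at most
$$e^{9pJ}(K+2)\cdot2e^{-\psi}\le2(K+2)e^{-p}.$$
A union bound over tasks, levels and scales completes the proof. ∎

**Lemma 3.** *Outside a negligible event, every task $t$ and each of its candidates $u$ satisfy*
$$\mathcal E_t(\hat w_t)\le(1+5\alpha)\mathcal E_t(u)+3\alpha\sigma_t^2s_0/n.$$

*Proof.* The candidates are independent of the last batch. Let $\hat{\mathcal E}(u)$ be the mean squared error of $u$ on that batch minus that of $w_t$. It is an average of $h$ copies of $Z^2+2\sigma_t\zeta Z$, where $Z\sim\mathcal N(0,\mathcal E_t(u))$. By (F1), (F2) and (7), outside a negligible event,
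$$|\hat{\mathcal E}(u)-\mathcal E_t(u)|\le\frac{4ep^{3/2}}{\sqrt h}\Big(\mathcal E_t(u)+2\sigma_t\sqrt{\mathcal E_t(u)}\Big)\le2\alpha\mathcal E_t(u)+\frac{\alpha\sigma_t^2s_0}n.$$
Now use $\hat{\mathcal E}(\hat w_t)\le\hat{\mathcal E}(u)$ and rearrange. ∎

**Proof of Theorems 1 and 2.** Assume the conclusions of Lemmas 1–3. Fix $G$ with $s_0\le|G|\le(1-\varepsilon)n$, and fix $t\notin\mathcal X_G$. Write $\mathcal O=\mathcal O_t(G)$ and $B=\sigma_t^2+\mathcal O$.

Suppose $t$ participates in a level with $\rho\ge\lambda B$. By (3),
$$\sigma_t^2+F_t(G)\le\big(1-\varepsilon(1-1/\lambda)\big)\rho\le(1-3\alpha)\rho.$$
In particular, $F_t(G)\le\tau n$.

Take any scale with $F_t(G)\le\tau s$. Since $\tau s\le\rho$, (8) gives $\sigma_t^2+F_t(\hat S)\le(1-2\alpha)\rho$. By (8) and (9), the candidate $u$ satisfies
$$R_t(u)\le\rho,\qquad\mathcal E_t(u)\le(1+\alpha)F_t(G)+3\alpha\tau s.\tag{10}$$

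The first inequality, at scale $n$, shows that the task passes the next test. It also passes the test at level $0$. By induction, it participates in every level with $\rho_{t,\ell}\ge\lambda B$. There are three cases.

- **No such level exists.** Then $B>2R_t(0)/\lambda\ge R_t(0)$. The candidate $0$ has excess risk at most $\mathcal O$.
- **Level $K$ is such a level.** Then some candidate has risk at most $\rho_{t,K}\le6e^{-\Lambda-3}R_t(0)\le\frac13e^{-\Lambda}R_t(0)$.
- **The last such level is less than $K$.** At that level $\rho<\lambda^2B$, so (3) gives $F_t(G)\le\lambda^2\mathcal O$. Take the smallest scale with $F_t(G)\le\tau s$, and note that $F_t(G)\ge\tau|G|\ge\tau s_0$. For Theorem 1, this gives $\tau s\le2F_t(G)$. For Theorem 2, it gives $\tau s=\tau n\le F_t(G)/\varepsilon$. In both cases, (10) yields
$$\mathcal E_t(u)\le(1+4\alpha/\varepsilon)\lambda^2\mathcal O\le(1+\varepsilon/4)\mathcal O.$$

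So some candidate always has excess risk at most $(1+\varepsilon/4)\mathcal O+\frac13e^{-\Lambda}R_t(0)$. Since $\sigma_t^2s_0/n\le\mathcal O$ and $\alpha\le\varepsilon/400$, Lemma 3 gives (2).

Every step takes time $N^{O(1)}$, except for the enumeration of tuples in SCREEN, which takes time $N^{O(D)}$. ∎

## Appendix E: Proof of Theorem 3

**Proof of (a).** Condition on $\mathcal B$. Let $A$ be the event that some task in $\mathcal B$ has excess risk at most $1/5$. Extend $\mathbb P_0$ by drawing $G$ independently of the data.

Each planted example contributes $\frac12\log2$ to the Kullback–Leibler divergence. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=2ms\log2$.

Suppose one vector lies within squared distance $1/5$ of both $\mathbf 1_G/\sqrt{2s}$ and $\mathbf 1_{G'}/\sqrt{2s}$. The triangle inequality gives $1-|G\cap G'|/s\le4/5$. For fixed $G'$, this has probability at most $2^s(s/d)^{s/5}$ over $G$. Therefore
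$$\mathbb P_0(A)\le m2^s(s/d)^{s/5}\le e^{-6ms}.$$
By data processing,
$$\mathbb P_1(A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(A))}\le\frac{3ms\log2}{6ms}<\frac12.$$

**Proof of (b).** Let $\mathsf h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one planted example is
$$\sum_{j\ge0}\|w\|_2^j\,\mathsf h_j\big(\langle w,x\rangle/\|w\|_2\big)\,\mathsf h_j(y).$$
Its $j$-th term has Hermite degree $2j$. The $j$-th terms for $w$ and $w'$ have inner product $\langle w,w'\rangle^j$ under $\mathbb P_0$.

Put $\phi=\delta\log N$ and $j_0=\lfloor\min\{n,\phi^2/32\}\rfloor$. Let $\mathcal L$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $2j_0+1$.

Take two independent plantings, with overlaps $a=|G\cap G'|$ and $b=|\mathcal B\cap\mathcal B'|$. Then $\langle w,w'\rangle=2a/n$, and $2nb$ examples are planted in both. Thus
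$$\|\mathcal L-1\|_{L_2(\mathbb P_0)}^2=\mathbb E\sum_{j=1}^{j_0}\binom{2nb+j-1}j\Big(\frac{2a}n\Big)^j\le\mathbb E\sum_{j=1}^{j_0}\frac{(6ab)^j}{j!}.$$

Only $a,b\ge1$ contribute. With $c=a+b$, the probability of a given pair is at most $(s^2/d)^a(m^2/T)^b\le e^{-\phi c}$. Let $z=\max\{1,8c/\phi\}$. Since $6ab\le2c^2$,
$$\sum_{j\le j_0}\frac{(6ab)^j}{j!}\le z^{j_0}e^{2c^2/z}\le\exp\Big(\frac{8j_0c}\phi+\frac{\phi c}4\Big)\le e^{\phi c/2}.$$
Summing over $a,b\ge1$ gives $\|\mathcal L-1\|_{L_2(\mathbb P_0)}\le(e^{\phi/2}-1)^{-1}$.

Finally, $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\mathcal L-1)(f-\mathbb E_0f)]$. The Cauchy–Schwarz inequality completes the proof. ∎
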